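# VERTEX PARTITIONING OF A CLASS OF DIGRAPHS WITH REVERSED ARCS: SPECTRUM AND SHARP THRESHOLDS

Claude

*Autonomous unpublished manuscript*

SUMMARY – *Ferré and Jouve computed the Torgerson spectrum of the digraph in which p complete digraphs of order q are matched to a complete sink. They deduced that single linkage on the first p+q−1 principal axes aggregates the sink first. We extend their description of the spectrum to every orientation of the matchings, with an explicit error bound. We then find how many arcs may be reversed before the former sink ceases to be the first of the complete digraphs to form a class. Let q tend to infinity with √q log q ≪ p ≪ q²/log q. When at most half of the arcs are reversed at random, there is an explicit critical proportion. Below it the former sink is aggregated first, and above it last, with probability tending to 1. When moreover p/q is bounded away from 0, the worst-case threshold is of order √q, and we determine its constant.*

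KEYWORDS – Hierarchical clustering, Czekanowski–Dice dissimilarity, Torgerson matrix, Pseudo sink set, Threshold.

## 1 INTRODUCTION

One way to explore a large directed network is to embed its vertices in a Euclidean space, keep some principal axes, and cluster the projected points. Kuntz [8] did this for undirected graphs with the Czekanowski–Dice dissimilarity. Ferré and Jouve [3] observed that, for digraphs, the order in which the classes appear may single out a sink. Such a method is useful only if it still works when some arcs leave the sink.

We use the family of [3], with arbitrary orientations. Let $p,q\ge2$ and $\alpha=p/q$. Take $p+1$ disjoint complete digraphs of order $q$, with loops, called *cliques*. They are the *satellites* $K_a=\{(a,1),\dots,(a,q)\}$, $1\le a\le p$, and the *hub* $H=\{h_1,\dots,h_q\}$. Given $X\in\{0,1\}^{p\times q}$, add the arc $(a,j)\to h_j$ if $X_{aj}=0$, and the reversed arc if $X_{aj}=1$. This defines a digraph $G_X$ with vertex set $V$. Put
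$$r_j=\sum_aX_{aj},\qquad N=\sum_jr_j,\qquad \Delta=\frac1q\sum_j\Big(r_j-\frac Nq\Big)^2 .$$

As in [3], single linkage is applied on the first $k=p+q-1$ principal axes. We say that $H$ is *aggregated first* if, at some level, $H$ is a class while no satellite is contained in a class. It is *aggregated last* if, at some level, every satellite is a class while $H$ is not contained in a class. These definitions compare whole cliques: individual satellite vertices may be merged earlier.

The main theorem of [3] (Theorem 4.4 there) gives the eigenvalues of the Torgerson matrix for $X=0$. The form of the eigenvectors then shows that $H$ is aggregated first when $p\le q^2$. For $X\neq0$, that paper offers simulations and a perturbation condition whose constant is not evaluated.

General results on classical scaling include the local perturbation analysis of Sibson [11] and the exact recovery theorems of Little, Xie and Sun [9]; see the survey [13]. Barbarino, Noferini and Van Dooren [1] analyse a neighbourhood similarity of random digraphs. The recovery theorems of [1] and [9] concern a bounded number of classes and the axes that separate them. The order of aggregation in $G_X$ depends on the next $q-1$ axes, and we know of no result about it later than [3].

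To state our results, let
$$F(\theta)=\alpha(1-\theta)-\frac{\alpha\theta}{1+\alpha\theta}-\frac{\alpha(1-\theta)}{1+\alpha(1-\theta)} .$$
Let $\theta^*$ be the unique zero of $F$ in $(0,\frac12)$ if $\alpha<2$, and let $\theta^*=\frac12$ if $\alpha\ge2$. Let also
$$N_0=\frac{2(1+\alpha)^{3/2}}{\alpha\sqrt{2+\alpha}}\,\sqrt q .$$
Asymptotic statements are made for a fixed $\epsilon\in(0,1)$, in the range
$$q\to\infty,\qquad \sqrt q\,\log q=o(p),\qquad p=o(q^2/\log q).\tag{R}$$

We prove three things.

1. For all $p$, $q$ and $X$, the square roots of the eigenvalues agree with an explicit list, up to a total squared error of at most $\frac{25}{4}(p+\Delta)/q$ (Theorem 4.1).
2. Assume (R), and reverse $N=\theta pq\le pq/2$ arcs at random. With probability tending to 1, $H$ is aggregated first if $\theta\le(1-\epsilon)\theta^*$, and last if $\theta\ge(1+\epsilon)\theta^*$ (Theorem 4.7).
3. Assume (R), with $\alpha$ bounded away from 0. The least number of reversals that can prevent $H$ from being aggregated first is $(1+o(1))N_0$ (Theorem 4.8).

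Part 2 gives coordinates for the embedding, part 3 some examples, and part 4 the proofs.

## 2 COORDINATES FOR THE GRAPH EMBEDDING

Let $\Gamma^+(v)$ and $\Gamma^-(v)$ be the out- and in-neighbourhoods of $v$. The dissimilarity of [3] is given by
$$1-d^2(v,v')=\frac{|\Gamma^+(v)\cap\Gamma^+(v')|}{|\Gamma^+(v)|+|\Gamma^+(v')|}+\frac{|\Gamma^-(v)\cap\Gamma^-(v')|}{|\Gamma^-(v)|+|\Gamma^-(v')|}.$$
It is unchanged when all arcs are reversed, so the restriction $N\le pq/2$ loses nothing. The Torgerson matrix is $W=-\frac12C\,(d^2(v,v'))\,C$, where $C$ is the centering projector of $\mathbb R^V$. Its eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$. We write $e_v$ for the basis vectors of $\mathbb R^V$, $^*$ for the adjoint, and $\|\cdot\|_F$ for the Frobenius norm.

It is known that $d$ is Euclidean [4], [5]. We make the embedding explicit with the classical integral representation of Cauchy matrices. In $L^2(0,\infty)\oplus L^2(0,\infty)$, let $\psi_b^+=(e^{-bt},0)$ and $\psi_b^-=(0,e^{-bt})$. Then
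$$\langle\psi_b^\pm,\psi_c^\pm\rangle=\frac1{b+c},\qquad \|\psi_b^\pm-\psi_c^\pm\|^2=\frac{(b-c)^2}{2bc(b+c)}.\tag{1}$$
The unit vectors
$$x_v=\psi^+_{|\Gamma^+(v)|}\otimes\mathbf 1_{\Gamma^+(v)}+\psi^-_{|\Gamma^-(v)|}\otimes\mathbf 1_{\Gamma^-(v)}$$
satisfy $\|x_v-x_{v'}\|^2=2d^2(v,v')$. Only finitely many $\psi$ occur, so we work in finite dimension.

Define $\Phi e_v=x_v$, $A=\Phi C$ and $\Sigma=AA^*$. Then $A^*A=2W$. Let $\Pi$ be the orthogonal projector on $k$ leading eigenvectors of $\Sigma$, ties being broken arbitrarily. Up to a similarity, the points to be clustered are the $\Pi x_v$.

Call $X_{aj}$ the *type* of $(a,j)$. If this type is $t$, then $x_{(a,j)}=c_a^t+g_j^t$. Similarly $x_{h_j}=m_j+u_j$. Here
$$
\begin{aligned}
c_a^0&=(\psi^+_{q+1}+\psi^-_q)\otimes\mathbf 1_{K_a},& g_j^0&=\psi^+_{q+1}\otimes e_{h_j},\\
c_a^1&=(\psi^+_{q}+\psi^-_{q+1})\otimes\mathbf 1_{K_a},& g_j^1&=\psi^-_{q+1}\otimes e_{h_j},\\
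m_j&=(\psi^+_{q+r_j}+\psi^-_{q+p-r_j})\otimes\mathbf 1_H,&
u_j&=\sum_a\big(X_{aj}\psi^+_{q+r_j}+(1-X_{aj})\psi^-_{q+p-r_j}\big)\otimes e_{(a,j)} .
\end{aligned}
$$
The vectors $c$ and $u$ are orthogonal to the vectors $g$ and $m$. We write $c_a=c_a^0$ and
$$\kappa=\|c_a\|^2=\frac{2q+1}{2q+2},\qquad f(r)=\frac12\Big(\frac r{q+r}+\frac{p-r}{q+p-r}\Big),\qquad f_j=f(r_j)=\|u_j\|^2 .$$
Note that $f_j\le\min(1,\alpha/2)$, and that $|f'|\le1/(2q)$ on $[0,p]$. Let $\bar x_a$, $\bar x_H$ and $\bar x$ be the means of $x_v$ over $K_a$, $H$ and $V$, and let $\bar m$ be the mean of the $m_j$. From (1),
$$\|c_a^1-c_a\|\le\frac1{\sqrt2\,q},\qquad\|m_j-m_l\|\le\frac{|r_j-r_l|}{\sqrt2\,q},\qquad\|\bar x_a-c_a\|\le\frac{\sqrt2}q,\tag{2}$$
$$\langle c_a,u_j\rangle=\frac1{2q+p-r_j}+\gamma_jX_{aj},\qquad\text{where }\ \gamma_j=\frac1{2q+r_j+1}-\frac1{2q+p-r_j},\tag{3}$$
$$\langle c_a^t,c_a^{t'}\rangle\ge\frac{2q}{2q+1},\qquad\langle m_j,m_l\rangle=\frac q{2q+r_j+r_l}+\frac q{2q+2p-r_j-r_l}\ge\frac2{2+\alpha}.\tag{4}$$
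Hence the squared diameter of a satellite is at most $1/q$, and that of the hub is at most $\alpha$. By the definition of $d$, two vertices of different cliques satisfy $0\le\langle x_v,x_{v'}\rangle\le1/q$.

Write $\Phi=\Lambda+\Psi$, where $\Lambda e_v$ is the term $c$ or $m$ of $x_v$, and $\Psi e_v$ is the term $g$ or $u$. The $3q$ vectors $g_j^0,g_j^1,u_j$ are pairwise orthogonal. They are eigenvectors of $\Psi\Psi^*$, with respective eigenvalues
$$\mu_j=\frac{p-r_j}{2q+2},\qquad\frac{r_j}{2q+2},\qquad f_j .$$
Sort these numbers as $\tau_1\ge\dots\ge\tau_{3q}$, and let $\nu_1,\dots,\nu_{3q}$ be the corresponding normalized vectors. We have $\tau_1\le\alpha/2$ and $\|\Psi\|_F^2=\sum\tau_i\le p$.

Finally, let $P$ be the projector of $\mathbb R^V$ that averages over each clique, and let $Q=I\otimes P$, so that $Q\Lambda=\Lambda$. Define $\Lambda_0e_v=c_a$ on $K_a$ and $\Lambda_0e_v=\bar m$ on $H$. Put
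$$\eta^2=(p+\Delta)/q .$$

> **LEMMA 2.1** We have $\|\Lambda-\Lambda_0\|_F\le\eta/\sqrt2$, $\|Q\Psi\|_F\le\eta$ and $\|\Psi P\|_F\le\eta$.

By (2), $\|\Lambda-\Lambda_0\|_F^2\le N/(2q^2)+\Delta/(2q)\le\eta^2/2$. Each $\nu_i$ involves at most one vertex of each clique, so $\|Q\nu_i\|^2=1/q$ and $\|Q\Psi\|_F^2=\|\Psi\|_F^2/q$. The vectors $\Psi e_v$ of one clique are pairwise orthogonal, so $\|\Psi P\|_F^2=\|\Psi\|_F^2/q$ too. ∎

## 3 ILLUSTRATIVE EXAMPLES OF THE TWO THRESHOLDS

This part is informal and is not used in the proofs.

### 3.1 The case $p=q$

About $p$ axes are spent on separating the cliques. The remaining ones go to the $\nu_i$ with the largest $\tau_i$. If these are the $g_j^0$, the projection spreads out each satellite and contracts the hub. If they are the $u_j$, it spreads out the hub. When $r_j\approx\theta p$ we have $\mu_j-f_j\approx F(\theta)/2$, which explains $\theta^*$.

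For $p=q$, the equation $F=0$ reads $\theta^3-3\theta+1=0$, so $\theta^*=2\sin(\pi/18)\approx0.347$. The method thus tolerates about $0.347\,q^2$ random reversals. But about $N_0\approx3.27\sqrt q$ reversals at a single vertex $h_1$ defeat it, by moving $h_1$ along the axis that carries the hub.

### 3.2 Comparison with the simulations of Ferré and Jouve

Table 1 of [3] gives success rates for $N\le23$ random reversals. We compare it with $\theta^*pq$ for its largest order, $q=10$.

| $p$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|
| $\theta^*pq$ | 5.2 | 8.3 | 11.8 | 15.7 | 20.0 | 24.6 | 29.5 |
| first $N$ with rate $\le50\%$ in [3] | 5 | 9 | 16 | 19 | 22 | >23 | >23 |

The agreement is only indicative, since our threshold is asymptotic. It is poorer for the smallest values of $q$.

## 4 THEORETICAL RESULTS FOR THE DIGRAPHS $G_X$

We use two classical facts. Mirsky's inequality [10] says that the Euclidean distance between the sorted singular values of two operators is at most the Frobenius norm of their difference. The Eckart–Young theorem (see [7]) says that $\Pi$ minimizes $\|(I-\Pi')A\|_F$ among orthogonal projectors $\Pi'$ of rank at most $k$, and likewise for any other rank.

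### 4.1 Eigenvalues of the Torgerson matrix

> **THEOREM 4.1** Let $p,q\ge2$ and let $X$ be arbitrary. Let $\ell_1\ge\ell_2\ge\cdots$ be the list consisting of
> - $\dfrac{q(2q+1)}{4(q+1)}$, taken $p-1$ times;
> - $\dfrac{q\,(\kappa+p\|\bar m\|^2)}{2(p+1)}$, where $\|\bar m\|^2$ is the mean of the $q^2$ numbers $\langle m_j,m_l\rangle$ given in (4);
> - $\dfrac{p-r_j}{4(q+1)}$, $\ \dfrac{r_j}{4(q+1)}$ and $\dfrac14\Big(\dfrac{r_j}{q+r_j}+\dfrac{p-r_j}{q+p-r_j}\Big)$, for $1\le j\le q$.
>
> Then, both lists being completed by zeros,
> $$\sum_i\big(\sqrt{\lambda_i}-\sqrt{\ell_i}\big)^2\le\frac{25}4\cdot\frac{p+\Delta}q .$$

Let $\Psi_0=(I-Q)\Psi(I-P)$ and $A_0=(\Lambda_0+\Psi_0)C=\Lambda_0C+\Psi_0$. Lemma 2.1 gives $\|\Psi-\Psi_0\|_F\le\sqrt2\,\eta$, and so $\|A-A_0\|_F\le3\eta/\sqrt2$.

Since $\Lambda_0C=Q\Lambda_0CP$, the operators $\Lambda_0C$ and $\Psi_0$ have orthogonal ranges and orthogonal row spaces. The nonzero singular values of $A_0$ are therefore those of $\Lambda_0C$ together with those of $\Psi_0$.

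The vectors $c_1,\dots,c_p,\bar m$ are orthogonal. Hence $C\Lambda_0^*\Lambda_0C$ has the eigenvalue $q\kappa$ on the vectors $\mathbf 1_{K_a}-\mathbf 1_{K_b}$. It has the eigenvalue $q(\kappa+p\|\bar m\|^2)/(p+1)$ on $\sum_a\mathbf 1_{K_a}-p\mathbf 1_H$, and it vanishes on the orthogonal complement of these vectors.

Apply Mirsky's inequality to $(A,A_0)$ and to $(\Psi_0,\Psi)$, and recall that sorting two lists does not increase their distance. The lists $(\sqrt{2\lambda_i})$ and $(\sqrt{2\ell_i})$ are then at distance at most $3\eta/\sqrt2+\sqrt2\,\eta=5\eta/\sqrt2$. ∎

The last $3q$ numbers of the list add up to at least $p/6$. When $\Delta=O(p)$, the error is smaller than this by a factor of order $q$.

**Remark 4.1** Some of these values are exact. Let $(s_j)\ne0$ be supported on columns of $X$ having a common sum, with $\sum s_j=0$ and $Xs=0$. Let $\zeta$ be one of $\sum s_jg_j^0$, $\sum s_jg_j^1$, $\sum s_ju_j$. Then $Q\zeta=0$, and $y=\Psi^*\zeta$ satisfies $Cy=y$ and $\Lambda y=0$. So $\Sigma\zeta=\Psi\Psi^*\zeta$, and $\zeta$ is an eigenvector of $\Sigma$. Likewise $\Sigma(c_a-c_b)=q\kappa(c_a-c_b)$ if rows $a$ and $b$ of $X$ vanish.

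For $X=0$ this gives the eigenvalues $\frac{q(2q+1)}{4(q+1)}$, $\frac p{4(q+1)}$ and $\frac p{4(p+q)}$ of $W$, taken $p-1$, $q-1$ and $q-1$ times. The points then span an affine space of dimension at most $p+2q-2$, so only one eigenvalue remains, and the trace determines it. This recovers the spectrum found in [3].

### 4.2 Eigenvectors of the Torgerson matrix

The bounds on the diameters give $\|\Phi(I-P)\|_F^2\le p\cdot\frac12+\frac q2\alpha=p$. Moreover $A=AP+\Phi(I-P)$, and $AP$ has rank at most $p$. So $\sum_{i>p}2\lambda_i\le p$, and
$$\|(I-\Pi)A\|_F^2\le p,\qquad\|(I-\Pi)A\|^2=2\lambda_{p+q}\le\alpha.\tag{5}$$

The next result locates the retained axes without assuming a gap between $\lambda_k$ and $\lambda_{k+1}$. The argument is variational, in the spirit of [12].

> **PROPOSITION 4.2** There is an absolute constant $C_1$ such that, for all $p,q\ge2$ and all $X$,
> $$(\tau_q-\tau_{q+1})\sum_{i\le q}\|(I-\Pi)\nu_i\|^2\le C_1(\eta\sqrt p+\eta^2+\alpha^2).$$

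Put $\pi_i=\|\Pi\nu_i\|^2$. We first bound $\sum\pi_i$. By (5), $\sum_a\|(I-\Pi)(\bar x_a-\bar x)\|^2\le\alpha$. Averaging all scalar products gives $\|\bar x\|^2\le\frac1{p+1}+\frac1q$. With (2), we get $\sum_a\|(I-\Pi)c_a\|^2=O(1+\alpha)$.

The $c_a$ are orthogonal and lie in the range of $Q$. Hence $\operatorname{tr}(\Pi Q)\ge p-O(1+\alpha)$, and $\|\Pi(I-Q)\|_F^2\le q+O(1+\alpha)$. Since $\sum\|Q\nu_i\|^2=3$,
$$\sum_{i\le3q}\pi_i\le\big(\|\Pi(I-Q)\|_F+\sqrt3\big)^2\le q+O(\sqrt q+\alpha).\tag{6}$$

Next, $\Phi(I-P)-\Psi=(\Lambda-\Lambda_0)(I-P)-\Psi P$ has Frobenius norm at most $2\eta$. Let $\Pi'$ project on the span of $\nu_1,\dots,\nu_{q-1}$ and of the range of $AP$. Its rank is at most $k$, so
$$\|(I-\Pi)\Psi\|_F\le\|(I-\Pi)A\|_F+2\eta\le\|(I-\Pi')A\|_F+2\eta\le\Big(\sum_{i\ge q}\tau_i\Big)^{1/2}+4\eta .$$
Squaring gives
$$\sum_{i\le q}\tau_i-\sum_{i\le3q}\tau_i\pi_i\le\tau_q+8\eta\sqrt p+16\eta^2 .$$
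The left side is at least $(\tau_q-\tau_{q+1})\sum_{i\le q}(1-\pi_i)-\tau_{q+1}\big(\sum_{i\le 3q}\pi_i-q\big)$. We conclude by (6), using $\tau_1\le\alpha\le\eta^2$ and $\alpha\sqrt q\le\eta\sqrt p$. ∎

For a clique $K$, let $\beta(K)$ be the least $t$ such that the points $\Pi x_v$, $v\in K$, are connected by steps of length at most $t$ within $K$.

> **LEMMA 4.3** Under (R) and for large $q$, $H$ is aggregated first if and only if $\beta(H)<\min_a\beta(K_a)$. It is aggregated last if $\beta(H)>\max_a\beta(K_a)$.

Let $v\in K_a$ and $v'\notin K_a$. Choose $b\ne a$, and let $\zeta=\bar x_a-\bar x_b=A(\mathbf 1_{K_a}-\mathbf 1_{K_b})/q$. By (5), $\|(I-\Pi)\zeta\|^2\le2\alpha/q=o(1)$. Also $\|\zeta\|\le\sqrt2$ and $\langle x_v-x_{v'},\zeta\rangle\ge1-3/q$. Therefore $\|\Pi(x_v-x_{v'})\|\ge1/\sqrt2-o(1)$.

So no two cliques are linked below the level $1/2$, whereas $\beta(K_a)\le q^{-1/2}$ for every $a$. Both assertions follow. ∎

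### 4.3 Balanced orientations

From now on (R) is assumed, and $X$ depends on $q$. Estimates are uniform in the vertices, and implied constants may depend on $\epsilon$.

On $[0,\frac12]$ we have $-2\alpha\le F'\le-\alpha$. Also $F(0)=\frac{\alpha^2}{1+\alpha}$ and $F(\frac12)=\frac{\alpha(\alpha-2)}{2(2+\alpha)}$. Thus $\theta^*$ is well defined and $F(\theta^*)\ge0$. With $\phi=\min(1,\alpha)$ and $R=\theta^*p$, these facts and (R) give
$$\frac{\phi p}4\le R\le\phi p,\qquad\log q=o(\phi\sqrt q),\qquad\frac{\sqrt{p\log q}}q=o(\phi),\qquad\alpha+\alpha^2=o(R).\tag{7}$$

Let $0\le\theta\le\frac12$ and $r=\theta p$. We call $X$ *balanced with density $\theta$* if each row has at least $q/3$ zeros and
$$|r_j-r|\le\omega,\qquad|(X^*X)_{jl}-\theta r|\le\omega\quad(j\ne l),\tag{8}$$
for some $\omega$ with $\omega=O(\sqrt{p\log q})$ and $\omega=o(r+R)$.

> **PROPOSITION 4.4** Assume (R), let $X$ be balanced with density $\theta$, and let $q$ be large.
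>
> (a) If $\theta\ge(1+\epsilon)\theta^*$, then $H$ is aggregated last.
>
> (b) If $\theta\le(1-\epsilon)\theta^*$, then $\min_a\beta(K_a)\ge(1-o(1))/\sqrt{2q}$. Moreover $2\lambda_k\ge\sigma$, where $\sigma=\max_jf_j+\epsilon\phi^2/24$.

For all $j,l$ we have $\mu_j-f_l=\frac12F(\theta)+O((\omega+\alpha)/q)$.

In case (a), necessarily $\alpha<2$ and $r\ge R$, and $-F(\theta)\ge\epsilon r/(2q)$. Also $r_j/(2q+2)\le\mu_j+\omega/q$. So $\tau_1,\dots,\tau_q$ are the $f_j$, and $\tau_q-\tau_{q+1}\ge\epsilon R/(5q)$.

In case (b), $F(\theta)\ge\epsilon R/q$ and $p-2r\ge\epsilon p$. So every $r_j$ is less than $p/2$, the numbers $\tau_1,\dots,\tau_q$ are the $\mu_j$, and
$$\tau_q-\tau_{q+1}\ge\epsilon R/(3q)\ge\epsilon\alpha\phi/12.\tag{9}$$

In both cases $\Delta\le\omega^2$, so $\eta^2=O(\alpha\log q)$. By (7), the bound in Proposition 4.2 is $o(R)$. Hence all but $o(q)$ of $\nu_1,\dots,\nu_q$ satisfy $\|(I-\Pi)\nu_i\|=o(1)$. For such a vector $\nu$ and any vertices $v,v'$,
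$$\|\Pi(x_v-x_{v'})\|\ge\langle x_v-x_{v'},\nu\rangle-o(\|x_v-x_{v'}\|).\tag{10}$$

• *Case (a).* Take such a $\nu=u_j/\|u_j\|$. We have $f_j\ge\alpha/6$, and the hub has diameter at most $\sqrt\alpha$. By (10), $h_j$ is at projected distance at least $(1-o(1))\sqrt{\alpha/6}>q^{-1/2}$ from every other vertex of $H$. Lemma 4.3 applies.

• *Case (b), the satellites.* Row $a$ has at least $q/3$ zeros. So we may take such a $\nu=g_j^0/\|g_j^0\|$ with $X_{aj}=0$. By (10), $(a,j)$ is at projected distance at least $(2q+2)^{-1/2}-o(q^{-1/2})$ from every other vertex of $K_a$.

• *Case (b), the eigenvalue.* Let $\mu=\min\mu_j$, so that $\alpha/6\le\mu\le\alpha/2$. We have $\sigma=O(\phi)$, and (9) gives $\sigma\le\mu(1-\epsilon\phi/12)$.

Let $Z_1$ be the range of $Q\Phi P$, and let $Z_2=\{\sum s_jg_j^0:\sum s_j=0\}$. These spaces are orthogonal, since $QZ_2=0$.

Let $y$ take the value $y_a$ on $K_a$ and $y_0$ on $H$. By (4),
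$$\|\Lambda y\|^2\ge q^2\Big(\frac{2q}{2q+1}\sum_{a\ge1}y_a^2+\frac{2y_0^2}{2+\alpha}\Big).$$
The triangle inequality gives $\|Q\Psi y\|\le\sqrt p\,(\sum_{a\ge1}y_a^2)^{1/2}+\sqrt q\,|y_0|=o(\|\Lambda y\|)$. Thus $\|Q\Phi y\|^2\ge\frac q{2+\alpha}\|y\|^2$. It follows that $\dim Z_1=p+1$ and that, for $\zeta_1\in Z_1$,
$$\|P\Phi^*\zeta_1\|^2\ge\frac q{2+\alpha}\|\zeta_1\|^2,\qquad\|(I-P)\Phi^*\zeta_1\|\le2\eta\|\zeta_1\| .$$
The second inequality comes from Lemma 2.1.

If $\sum s_j=0$, then (8) gives $\|Xs\|^2\le(r+q\omega)\|s\|^2$. So for $\zeta_2\in Z_2$,
$$\|\Phi^*\zeta_2\|^2\ge\mu\|\zeta_2\|^2,\qquad\|P\Phi^*\zeta_2\|^2\le\frac{r+q\omega}{2q^2}\|\zeta_2\|^2=o(\phi^2)\|\zeta_2\|^2 .$$
For the last estimate, use $\omega=o(R)$ and $R\le\phi^2q$ when $\alpha\le1$, and use (7) when $\alpha>1$.

Let $\zeta=\zeta_1+\zeta_2$ be a unit vector. We claim that $\|\Phi^*\zeta\|^2\ge\sigma$. We may assume $\|P\Phi^*\zeta\|^2<\sigma$. Then $\|\zeta_1\|^2=O(\phi(2+\alpha)/q)=O(p/q^2)$. By (7), both $\|\zeta_1\|^2$ and $\eta\|\zeta_1\|/\sqrt\mu$ are $o(\phi)$. Therefore
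$$\|(I-P)\Phi^*\zeta\|\ge\sqrt{\mu-o(\phi^2)}\,\|\zeta_2\|-2\eta\|\zeta_1\|\ge\sqrt\mu\,(1-o(\phi))\ge\sqrt\sigma ,$$
which proves the claim.

So $\Phi\Phi^*$ has at least $\dim(Z_1\oplus Z_2)=k+1$ eigenvalues that are at least $\sigma$. It differs from $\Sigma$ by an operator of rank one, whence $2\lambda_k\ge\sigma$. ∎

The following residual bound, of Davis–Kahan type [2], will control the distances inside the hub.

> **LEMMA 4.5** Assume the hypotheses of Proposition 4.4(b). Let $e\in\mathbb R^V$ have zero sum, write $Ae=\xi+\zeta$, and put $w=\Phi^*\zeta-f_je$ for some $j$. Then for every $y\in\mathbb R^V$,
> $$\|\Pi\zeta\|=O\big(\phi^{-1}\|\xi-Ay\|+\phi^{-1/2}\|y\|+\phi^{-3/2}\|Cw\|\big).$$

We have $\Sigma\zeta=A\Phi^*\zeta=f_j(\xi+\zeta)+Aw$, that is,
$$(\Sigma-f_j)\zeta=f_j(\xi-Ay)+A(f_jy+Cw).$$
On the range of $\Pi$, the eigenvalues of $\Sigma$ are at least $\sigma$. Inverting $\Sigma-f_j$ on that range gives
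$$\|(\Sigma-f_j)^{-1}\Pi\|\le\frac1{\sigma-f_j}=O(\phi^{-2}),\qquad\|(\Sigma-f_j)^{-1}\Pi A\|\le\frac{\sqrt\sigma}{\sigma-f_j}=O(\phi^{-3/2}).$$
It remains to use $f_j\le\phi$. ∎

### 4.4 Arcs reversed at random

> **LEMMA 4.6** Assume (R), and reverse a uniformly random set of $N=\theta pq\le pq/2$ arcs of the matchings. With probability tending to 1:
>
> (i) $X$ is balanced with density $\theta$, with $\omega=O(\sqrt{r\log q}+\log q)$;
>
> (ii) consecutive terms of the sorted sequence $(r_j)$ differ by $o(\sqrt r)+O(\log q)$.

Suppose first that the entries of $X$ are independent, with mean $\theta$. The entries of $X^*X$ are then binomial, with means $r$ or $\theta r$. Chernoff's bounds and a union bound give (8) and the condition on the rows. Since $\log q=o(R)$, we have $\omega=o(r+R)$. This proves (i).

For (ii), we may assume, by passing to subsequences, that $r$ is bounded or that $r\to\infty$. The first case follows from (i). In the second, fix $\rho,T>0$ and let $L=\lceil\rho\sqrt r\rceil$. Put $b(t)=\Pr(r_1=t)$ and $B(t)=\Pr(r_1\ge t)$.

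For $t\ge r$ we have $b(t+1)\le(r/t)\,b(t)$. Hence, for $t\ge r+T\sqrt r+L$,
$$B(t-L)\ge(1+T/\sqrt r)^LB(t)\ge(1+T\rho)B(t).$$
The probability that some $r_j$ equals such a $t$ while no $r_l$ lies in $[t-L,t)$ is thus at most
$$q\sum_tb(t)e^{-(q-1)T\rho B(t)}\le q\int_0^\infty e^{-(q-1)T\rho s}\,ds\le\frac2{T\rho}.$$
The lower tail is treated in the same way, using $b(t-1)\le(t/r)\,b(t)$ for $t\le r$.

So, outside an event of probability $4/(T\rho)$, any gap longer than $L$ lies within distance $T\sqrt r+L$ of $r$. Cover this window by a bounded number of consecutive intervals of length $L/3$. By the central limit theorem, each has probability bounded away from 0. With probability tending to 1 each therefore contains some $r_j$, which excludes such a gap. Letting $T\to\infty$ and then $\rho\to0$ proves (ii).

To pass to fixed $N$, give the arcs independent uniform labels in $[0,1]$. Compare the arcs of label at most $\theta$ with the $N$ arcs of smallest label. By Chebyshev's inequality, with probability tending to 1 the two sets differ in at most $\sqrt{N\log q}$ arcs. Given their number, these arcs form a uniform random set.

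Chernoff's bounds also hold for sampling without replacement [6]. So with probability tending to 1, every column contains $O(\sqrt{r(\log q)/q}+\log q)$ of these arcs. This preserves (8) and (ii). The condition on the rows follows directly from [6]. ∎

> **THEOREM 4.7** Assume (R), and reverse a uniformly random set of $N=\theta pq\le pq/2$ arcs of the matchings. With probability tending to 1, $H$ is aggregated first if $\theta\le(1-\epsilon)\theta^*$, and last if $\theta\ge(1+\epsilon)\theta^*$.

Suppose that the conclusions of Lemma 4.6 hold. The second assertion is Proposition 4.4(a). For the first, Lemma 4.3 and Proposition 4.4(b) reduce the problem to proving
$$\beta(H)\le\frac{1+o(1)}{2\sqrt q}.\tag{11}$$

Sort the hub by the values $r_j$, and let $h_j,h_l$ be consecutive, with $\delta=r_j-r_l\ge0$. Put $D=q+r$. For every $i$ we have $q+r_i\sim D$ and $r_i<p/2$, so $0\le\gamma_i\le1/(2q+r_i)=O(1/D)$. When $\alpha\le1$ we also have $r+\omega\le R\le\phi^2q$. Hence, by (7), for every $\alpha$,
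$$r_i=O(\phi^2D),\qquad\omega=O(\phi\sqrt{D\log q}),\qquad\delta=o(\phi\sqrt D).\tag{12}$$

Let $z_a=X_{aj}-X_{al}$. Then $\sum z_a=\delta$ and $\|z\|^2=\sum|z_a|\le2r_j$. Let $\tilde u$ be obtained from $u_l$ by replacing $r_l$ with $r_j$ in the indices of the $\psi$. Put $\tilde x=m_j+\tilde u$. By (1), $\|\tilde x-x_{h_l}\|=O(\delta/D)$.

We apply Lemma 4.5 with $e=e_{h_j}-e_{h_l}$ and
$$\xi_0=\frac{\gamma_j}\kappa\sum_az_ac_a,\qquad\xi=\xi_0+\tilde x-x_{h_l},\qquad\zeta=u_j-\tilde u-\xi_0,\qquad y=\frac{\gamma_j}{\kappa q}\sum_az_a\mathbf 1_{K_a}.$$
The main term satisfies
$$\|\xi_0\|^2\le\frac{2r_j}{\kappa(2q+r_j)^2}\le\frac1{4\kappa q}.\tag{13}$$
We have $Ay=\frac{\gamma_j}\kappa\sum z_a(\bar x_a-\bar x)$. So (2) and (12) give
$$\|y\|=O(\phi/q),\qquad\|\xi-Ay\|=O(\delta/D+\phi^2/q)=o(\phi/\sqrt q).$$
It remains to bound $w=\Phi^*\zeta-f_je$.

• *Satellite coordinates.* By (3), $\langle c_a,\zeta\rangle=0$, so $w$ vanishes at the vertices of type 0. At a vertex of type 1 in $K_a$ it equals
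$$\langle c_a^1,\zeta\rangle=z_a\Big(\frac1{2q+r_j}-\frac1{2q+p-r_j+1}-\frac{\gamma_j}\kappa\cdot\frac{2q}{2q+1}\Big)=O\Big(\frac{|z_a|}{qD}\Big).$$
These coordinates have total norm $O(\phi/q)$.

• *Hub coordinates.* We have $w_{h_i}=(f_j-\langle u_l,\tilde u\rangle)\mathbf 1_{i=l}-\langle u_i,\xi_0\rangle$. The function
$$s\mapsto\frac s{2q+r_j+s}+\frac{p-s}{2q+2p-r_j-s}$$
equals $f_j$ at $r_j$ and $\langle u_l,\tilde u\rangle$ at $r_l$. Its derivative is
$$\frac{2q+r_j}{(2q+r_j+s)^2}-\frac{2q+p-r_j}{(2q+2p-r_j-s)^2}.$$
On $[r_l,r_j]$ both fractions are $O(1/D)$, and when $\alpha\le1$ both equal $(1+O(\alpha))/(2q)$. Hence $f_j-\langle u_l,\tilde u\rangle=O(\phi\delta/D)$.

Next, by (3),
$$\langle u_i,\xi_0\rangle=\frac{\gamma_j}\kappa\Big(\frac\delta{2q+p-r_i}+\gamma_i(X^*z)_i\Big).$$
By (8), this is $O(\omega/D^2)$ for $i\ne j,l$. It is $O(r_j/D^2)$ for $i=j,l$. By (12), these terms have total norm $O(\phi\sqrt{\log q}/q)$.

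Altogether, (7) and (12) give $\|w\|=O(\phi\delta/D+\phi\sqrt{\log q}/q)=o(\phi^{3/2}q^{-1/2})$. Lemma 4.5 now yields $\|\Pi\zeta\|=o(q^{-1/2})$. With (13),
$$\|\Pi(x_{h_j}-x_{h_l})\|\le\|\xi\|+\|\Pi\zeta\|\le\frac{1+o(1)}{2\sqrt q},$$
which proves (11). ∎

In particular, if (R) holds and $p\ge2q$, every fixed proportion of random reversals below one half is tolerated.

### 4.5 Arcs reversed in the worst case

> **THEOREM 4.8** Assume (R), with $\alpha$ bounded away from 0, and let $q$ be large.
>
> (a) If $N\le(1-\epsilon)N_0$, then $H$ is aggregated first, whichever arcs of the matchings are reversed.
>
> (b) If $N=\lceil(1+\epsilon)N_0\rceil$ and all the reversed arcs are incident with $h_1$, then $H$ is not aggregated first.

In both cases $N=O(\sqrt q)$, so $X$ is balanced with density 0 and $\omega=N$. Proposition 4.4(b) and Lemma 4.5 apply, with $\phi$ bounded away from 0. We first compute the projected hub.

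Let $J=\{l:r_l=0\}$, so that $|J|\ge q-N$. Let $m$ be the common value of the $m_l$ for $l\in J$, and let $u$ be the mean of the $u_l$ over $J$. Fix $j$ and write $m_j-m=t_jm+m^\perp$ with $m^\perp\perp m$. By (2), $t_j$ and $\|m^\perp\|$ are $O(q^{-1/2})$. Put
$$e=e_{h_j}-\frac1{|J|}\sum_{l\in J}e_{h_l},\qquad\xi_0=\frac{\gamma_j}\kappa\sum_aX_{aj}c_a,\qquad y=\frac{t_j}q\mathbf 1_H,$$
$$\xi=t_jm+\xi_0,\qquad\zeta=m^\perp+u_j-u-\xi_0 .$$
Then $Ae=x_{h_j}-m-u=\xi+\zeta$, with $\|\xi_0\|=O(q^{-3/4})$ and $\|y\|=O(1/q)$. Both $\|\bar x_H-m\|$ and $\|\bar x\|$ tend to 0. So $Ay=t_j(\bar x_H-\bar x)$ and $\xi$ both equal $t_jm+o(q^{-1/2})$.

Consider $w=\Phi^*\zeta-f_je$. By (3), its value at a vertex $(a,i)$ of type 0 is
$$w_0=\frac1{2q+p-r_j}-\frac1{2q+p}+\langle g_i^0,m^\perp\rangle .$$
This does not depend on $(a,i)$. It is $O(q^{-3/2})$, because $Qm^\perp=m^\perp$ and $\|Qg_i^t\|\le1/q$. At the $N$ vertices of type 1, $w$ is also $O(q^{-3/2})$, by (2) and because $\|Q\zeta\|=O(q^{-1/2})$. On the hub,
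$$w_{h_i}=\langle m_i-m,m^\perp\rangle+\frac{f_j-f(0)}{|J|}\mathbf 1_{i\in J}-\langle u_i,\xi_0\rangle=O\big((r_i+1)q^{-3/2}\big).$$
Since $\sum r_i^2\le N^2=O(q)$, we get $\|Cw\|\le\|w-w_0\mathbf 1_V\|=O(1/q)$.

Lemma 4.5 gives $\|\Pi\zeta\|=o(q^{-1/2})$. By (5), $\|(I-\Pi)Ay\|\le\sqrt\alpha\,\|y\|=o(q^{-1/2})$. Therefore
$$\Pi(x_{h_j}-m-u)=t_jm+o(q^{-1/2}).$$
From (4),
$$\|m\|^2=\frac{2+\alpha}{2(1+\alpha)},\qquad t_j\|m\|^2=\langle m_j-m,m\rangle=-\frac{r_j}{4q}\Big(1-\frac1{(1+\alpha)^2}\Big)+O(1/q).$$
Consequently, for all $j,l$,
$$\|\Pi(x_{h_j}-x_{h_l})\|=\frac1{\sqrt{2q}}\Big(\frac{|r_j-r_l|}{N_0}+o(1)\Big).\tag{14}$$

• *Case (a).* By (14), $\beta(H)\le(1-\epsilon+o(1))/\sqrt{2q}$. Proposition 4.4(b) and Lemma 4.3 give the conclusion.

• *Case (b).* By (14), $\beta(H)\ge(1+\epsilon-o(1))/\sqrt{2q}$. Let $\nu=g_1^1/\|g_1^1\|$ and $\tilde\nu=(I-Q)\nu$. The vector $\Phi^*\tilde\nu$ is supported on the $N$ vertices of type 1, and its entries are at most $(2q)^{-1/2}$. Hence
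$$\sigma\|\Pi\tilde\nu\|^2\le\|\Phi^*\tilde\nu\|^2\le N/(2q)=o(1).$$
As $\|Q\nu\|=q^{-1/2}$, we obtain $\|\Pi g_1^1\|=o(q^{-1/2})$.

Choose $a$ with $X_{a1}=1$. For every $i\ne1$,
$$\|\Pi(x_{(a,1)}-x_{(a,i)})\|\le\|c_a^1-c_a\|+\|\Pi g_1^1\|+\|g_i^0\|\le\frac{1+o(1)}{\sqrt{2q}} .$$
Thus $\beta(K_a)<\beta(H)$, and Lemma 4.3 ends the proof. ∎

## NOTES

1. Theorem 4.1 and Proposition 4.2 hold for all $p,q\ge2$. The thresholds are asymptotic. Nothing is claimed for $\theta/\theta^*\to1$, outside (R), or for the worst case when $p=o(q)$.
2. The characteristic polynomial printed in Theorem 4.4 of [3] carries a constant factor that should be deleted. This does not affect its roots.
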